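# Federated Multi-Objective Optimization Without Harming Any Objective, at Additive Cost in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated training of one model on $M$ smooth non-convex objectives. The FedCMOO algorithm of Askin et al. (2025) reaches an $\varepsilon$-Pareto stationary point with $O(M\varepsilon^{-4})$ stochastic gradients, and its guarantee allows some objectives to end up worse than they started. We give an algorithm, FedDMOO, that needs only $O(\varepsilon^{-4})+\widetilde O(M\varepsilon^{-2})$ gradients, under weaker assumptions and with the same order of communication per round. With high probability, its output is also at least as good as the initial model on every objective. Its leading term has linear speedup in the numbers of clients and local steps. We show that both terms of the complexity are necessary, up to logarithms in the second. Under mean-square smoothness, a variant needs $\widetilde O(\varepsilon^{-3}+M\varepsilon^{-2})$ gradients, where recent variance-reduced methods use order $M\varepsilon^{-3}$.

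## 1 INTRODUCTION

Multi-objective optimization (MOO) asks for one model that does well on several losses:
$$\min_{x\in\mathbb R^d}\ F(x):=[F_1(x),\dots,F_M(x)]^\top. \tag{1}$$
For non-convex losses, the usual target is a point where some convex combination of the $M$ gradients has norm at most $\varepsilon$. In federated learning (FL), the data reside on clients, so both communication and client computation are scarce.

Askin et al. (2025) showed that communication need not be multiplied by $M$. Their main theorem gives FedCMOO an $O(1/\sqrt T)$ bound on the squared stationarity measure after $T$ rounds. It has three limitations:

1. The gradient count is still multiplied by $M$.
2. The bound has a $1/\sqrt T$ term that more clients or local steps cannot reduce.
3. The bound is smallest when the task weights never change, so it shows no benefit from adapting them. A recent tutorial also makes this point (Tutorial, 2027).

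The third limitation comes from the target itself, since minimizing any single loss yields a Pareto stationary point. The multi-gradient descent algorithm (MGDA) of Désidéri (2012) does more, because it never increases any loss. We therefore ask for a Pareto stationary point that is no worse than the initial model on any objective.

**Contributions.**

- We propose FedDMOO (Federated Dominating MOO), which solves this stronger problem with $O(d+M)$ communication per client and round (Section 4).
- We prove that its gradient complexity is additive in $M$. The leading term has no factor of $M$ and no logarithm. For nonnegative losses, smoothness and bounded variance are the only assumptions needed (Theorem 1).
- We prove that the remaining $M\varepsilon^{-2}$ term is unavoidable (Theorem 2).
- We obtain an additive bound with variance reduction as well (Theorem 3).

The table shows the dependence on $M$ and $\varepsilon$. As in Askin et al. (2025), one stochastic gradient of one objective counts as one call. Rows marked † assume a form of smoothness of the stochastic gradients.

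| Method | Gradient calls | Communication per client and round |
|---|---|---|
| FedCMOO (Askin et al., 2025) | $O(M\varepsilon^{-4})$ | $O(d+M)$ |
| Chayti et al. (2026) | $M\cdot O(\varepsilon^{-4})$ | centralized |
| **Theorem 1** | $O(\varepsilon^{-4})+\widetilde O(M\varepsilon^{-2})$ | $O(d+M)$ |
| FSMGDA-M-VR† (Zhao et al., 2026) | $M\cdot O(\varepsilon^{-3})$ | $\Theta(Md)$ |
| ClipVR-MGDA† (Zhuo et al., 2026) | $M\cdot O(\varepsilon^{-3})$ | centralized |
| **Theorem 3**† | $\widetilde O(\varepsilon^{-3}+M\varepsilon^{-2})$ | $O(d+M)$ |

## 2 RELATED WORK

**Stochastic MOO.** Chen et al. (2023) and Xiao et al. (2023) analyze stochastic MGDA with online weight updates, and Zhang et al. (2024) remove the bounded-gradient assumption. Chayti et al. (2026) use entropic weights to keep $M$ out of the leading iteration count, but evaluate $M$ gradients per iteration. Zhuo et al. (2026) reach $O(\varepsilon^{-3})$ for fixed $M$ under generalized smoothness by tracking all $M$ gradients. Xu et al. (2025) recompute the weights only periodically and reach stationarity at a cost independent of $M$. Theorem 2 shows that no such bound is possible once the output must harm no objective.

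**Federated MOO.** FSMGDA (Yang et al., 2023) uploads one update per objective. Zhao et al. (2026) add variance reduction to it and obtain $O(T^{-2/3})$ under full participation. FedHV (Dehghanpour et al., 2026) obtains $O(T^{-1/2})$, up to a loss-reporting error, with $\Theta(d+M)$ communication. Its main theorem assumes that all losses stay a fixed margin below reference values. Single-objective FL methods (Cheng et al., 2024) reach Pareto stationarity with linear speedup when applied to a fixed weighted loss, but do not protect the individual objectives.

**Techniques we build on.** Additive dependence on the number of losses is known for convex group-robust learning (Haghtalab et al., 2022; Soma et al., 2022). Our inner loop pairs online gradient steps with clipped multiplicative weights, following Clarkson et al. (2012). Choosing directions online and certifying stationarity by block averages follows Cutkosky et al. (2023). We also use the auxiliary-sequence argument of Nemirovski et al. (2009), the final selection step of Ghadimi and Lan (2013), and the recursive estimator of Fang et al. (2018). Our contribution is to run the two online learners on different time scales, in doubling stages. To our knowledge, this gives the first complexity additive in $M$ for non-convex Pareto stationarity without harm.

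## 3 PRELIMINARIES

**Notations.** We write $[M]=\{1,\dots,M\}$, $\mathcal W$ for the probability simplex in $\mathbb R^M$, and $\nabla F=[\nabla F_1,\dots,\nabla F_M]$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{clip}_c$ is the projection onto the centered ball of radius $c$. In formal statements, $O(\cdot)$ hides absolute constants and $\widetilde O(\cdot)$ also hides logarithms.

**Pareto Stationarity and Dominance.** A point $x$ is *$\varepsilon$-Pareto stationary* if $\|\nabla F(x)w\|\le\varepsilon$ for some $w\in\mathcal W$. The accuracy parameter of Askin et al. is our $\varepsilon^2$. Given the initial model $x^0$, the models that harm no objective form the set
$$\mathcal D=\{x:\ F_k(x)\le F_k(x^0)\text{ for all }k\in[M]\}.$$

**Federated MOO.** There are $N$ clients, and $F_k=\frac1N\sum_i f_{i,k}$. A *call* returns a stochastic gradient $\widetilde\nabla f_{i,k}(x)$. In an *exchange*, the server samples $n$ clients uniformly without replacement, sends them a message, and averages their replies. Clients use independent randomness. We set $\chi=\frac{N-n}{n(N-1)}\le\frac1n$, with $\chi=0$ if $n=N$.

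## 4 PROPOSED ALGORITHM

Making every step a common descent direction calls for accurate estimates of all $M$ gradients at every step. FedDMOO only requires each objective to decrease over a whole *stage*. Stages double in length, so there are logarithmically many, and the progress from earlier stages covers any temporary increase in the current one.

Stage $j$ consists of $2^j$ *blocks* of $H_j$ rounds. The direction $u$ restarts in every block, while the weights $w$ restart only once per stage. The parameters are given in (3).

> **Algorithm 1: FedDMOO**
>
> Set $x\leftarrow x^0$. For $j=0,\dots,J$:
>
> 1. Set $w\leftarrow(1/M,\dots,1/M)$.
> 2. For $b=1,\dots,2^j$:
>    - Set $x_b\leftarrow x$ and $u\leftarrow0$.
>    - For $t=(b-1)H_j+1,\dots,bH_j$:
>      - Set $w_t\leftarrow w$ and $g_t\leftarrow\mathrm{clip}_\lambda(\texttt{LocalTrain}(x_b,w_t))$.
>      - Set $u_t\leftarrow\mathrm{clip}_1(u+\theta_jg_t)$ and $u\leftarrow u_t$.
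>      - Set $p_t\leftarrow\texttt{Probe}(x_b,u_t)$.
>      - Set $w_k\propto w_{t,k}\exp(-\mathrm{clip}_1(\beta_jp_{t,k}))$, normalized so that $w\in\mathcal W$.
>    - Let $\bar g_b,\bar u_b,\bar w_b$ be the block averages of $g_t,u_t,w_t$.
>    - Set $x\leftarrow x_b-(\alpha/L)\bar u_b$.
> 3. If $2^{-j}\sum_b\|\bar g_b\|\le40\alpha$ or $j=J$, return the output of $\texttt{Select}$.

**LocalTrain$(x,w)$.** This is one exchange with $\tau$ local steps. Each client first forms a schedule $(k_r,\gamma_r)_{r\le\tau}$.

- If $\tau<2M$, it draws the $k_r$ independently from $w$ and sets $\gamma_r=1$.
- If $\tau\ge2M$, all clients use the same integers $\tau_k\ge\tau w_k/2$ with sum $\tau$. These exist because $\sum_k\lceil\tau w_k/2\rceil\le\tau/2+M\le\tau$. Objective $k$ is listed $\tau_k$ times, with multiplier $\gamma_r=\tau w_k/\tau_k$.

Starting from $z_0=x$, the client runs $z_r=z_{r-1}-\eta\gamma_r\widetilde\nabla f_{i,k_r}(z_{r-1})$ and replies with $(x-z_\tau)/(\eta\tau)$.

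**Probe$(x,u)$.** This is one exchange with a fresh client sample. Each client draws $k_1,\dots,k_\tau$ independently and uniformly from $[M]$ and makes one call for each. It replies with the vector whose $k$th entry is
$$\frac M\tau\sum_{r:\,k_r=k}\langle\widetilde\nabla f_{i,k_r}(x),u\rangle .$$

**Select.** The server draws $\lceil2\Lambda\rceil$ blocks of the current stage, independently and uniformly. For each, it averages $H_0$ fresh copies of $\mathrm{clip}_\lambda(\texttt{LocalTrain}(x_b,\bar w_b))$, one per round. It returns the pair $(\hat x,\hat w)=(x_b,\bar w_b)$ whose average has the smallest norm.

**Proposition 1 (Cost of a round).** *A round consists of at most two exchanges and $2n\tau$ calls. Each participating client sends and receives $O(d+M)$ numbers.*

This is immediate from the description. It matches the communication of FedCMOO, which also broadcasts $M$ weights, and it requires no compression operator.

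## 5 THEORETICAL ANALYSIS

**Assumption 1 (Smoothness).** Every $\nabla f_{i,k}$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** Given the past, each call is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Bounds on $\mathcal D$).** For all $x\in\mathcal D$ and $k\in[M]$,
$$\|\nabla F_k(x)\|\le G,\qquad \frac1N\sum_i\|\nabla f_{i,k}(x)-\nabla F_k(x)\|^2\le\zeta^2.$$
Moreover, $\min_k\,(F_k(x^0)-\inf F_k)\le\Delta$.

Askin et al. assume such bounds on all of $\mathbb R^d$, bound every local gradient, and use the average gap instead of the smallest. Assumption 3 is automatic for nonnegative losses. In that case smoothness gives $\|\nabla f_{i,k}\|^2\le2Lf_{i,k}$, so one may take $G^2=\zeta^2=2L\max_kF_k(x^0)$ and $\Delta=\min_kF_k(x^0)$.

**Parameters.** Define $V^2=\sigma^2+G^2+\zeta^2$ and
$$\nu^2=\frac{\sigma^2+(G^2+\zeta^2)\mathbf 1_{\tau<2M}}{n\tau}+\chi\zeta^2,\qquad S^2=9\Big(G^2+\chi\zeta^2+\frac{MV^2}{n\tau}\Big). \tag{2}$$
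We assume $0<\varepsilon\le G$, since otherwise $x^0$ is already a solution. Fix $\delta\in(0,1)$. Put $\alpha=\varepsilon/125$, let $J\ge0$ be the least integer with $2^J\ge L\Delta/\alpha^2$, and set
$$\begin{gathered}
v=2\nu+\alpha,\quad \lambda=2G+\frac{v^2}{\alpha},\quad 0<\eta\le\frac{\alpha}{2L\tau V},\quad \Lambda=2\log\frac{(M+7)(J+1)}\delta,\\
H_j=\Big\lceil\frac{v^2+2^{2-j}S^2\Lambda}{\alpha^2}\Big\rceil,\quad K_j=2^jH_j,\quad\theta_j=\frac1{\alpha H_j},\quad\beta_j=\frac\Lambda{\alpha K_j}.
\end{gathered}\tag{3}$$

**Theorem 1 (Convergence of FedDMOO).** *Let Assumptions 1–3 hold, and let $\iota=\log(2M(1+L\Delta/\varepsilon^2)/\delta)$. For any $n\in[N]$ and $\tau\ge1$, FedDMOO stops within*
$$O\Bigg(\underbrace{\frac{L\Delta\nu^2}{\varepsilon^4}}_{\text{Sampling}}+\underbrace{\frac{L\Delta}{\varepsilon^2}}_{\text{Descent}}+\underbrace{\frac{S^2\iota^2}{\varepsilon^2}}_{\text{Learning the Weights}}\Bigg) \tag{4}$$
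*rounds. With probability at least $1-\delta$, we have $\|\nabla F(\hat x)\hat w\|\le\varepsilon$, and every model $x$ broadcast by the server, including $\hat x$, satisfies*
$$F_k(x)\le F_k(x^0)-\frac{\varepsilon}{50}\|x-x^0\|\qquad\text{for all }k\in[M]. \tag{5}$$

**Proof.** See Appendix A.3.

By (5), the algorithm either returns $x^0$ or strictly improves every objective.

**Corollary 1 (Convergence Rate).** *For any budget of $T\ge2$ rounds, $\varepsilon$ and $\delta$ can be chosen so that $\hat x\in\mathcal D$ with probability at least $1-T^{-2}$ and*
$$\mathbb E\|\nabla F(\hat x)\hat w\|^2=O\Big(\nu\sqrt{\frac{L\Delta}T}+\frac{L\Delta+S^2\log^2(MT)}T\Big).$$

**Comparison at equal work.** FedCMOO with $\tau_0$ local steps makes $M\tau_0$ calls per training client. Taking $\tau=2M\tau_0$, Corollary 1 gives
$$O\Bigg(\underbrace{\sqrt{\frac{L\Delta\sigma^2}{Mn\tau_0T}}}_{\text{Gradient Noise}}+\underbrace{\sqrt{\frac{L\Delta\chi\zeta^2}{T}}}_{\text{Client Sampling}}+\frac{L\Delta+V^2\log^2(MT)}T\Bigg).$$
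Theorem 1 of Askin et al. bounds the same quantity at a uniformly random iterate. For every choice of step sizes, $n$ and $\tau_0$, its bound is at least of order $B\sqrt{L/T}$, where $B$ is their gradient bound and the initial gap is treated as a constant. Our bound has no such term. Under full participation it becomes $\widetilde O(1/T)$ once $\tau_0$ is large enough.

If the server may visit all clients in $\lceil N/n\rceil$ groups, it can simulate full participation. For $\tau\ge2M$, the leading term of the round count is then $O(L\Delta\sigma^2/(n\tau\varepsilon^4))$, which does not involve the heterogeneity.

**Corollary 2 (Sample Complexity).** *With $n=\tau=1$, FedDMOO makes*
$$O\Big(\frac{L\Delta V^2}{\varepsilon^4}+\frac{MV^2\iota^2}{\varepsilon^2}\Big)$$
*calls. With $n=N$ and $\tau=2M$, the number of calls is*
$$O\Big(\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{M\big(NL\Delta+(NG^2+V^2)\iota^2\big)}{\varepsilon^2}\Big).$$

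**Theorem 2 (Lower Bound).** *Let $M\ge2$, $N=d=1$, $\sigma>0$, $2\varepsilon^2\le L\Delta$ and $\delta<1/4$. Consider the instances satisfying Assumptions 1–2 and $F_k(x^0)-\inf F_k\le\Delta$ for all $k$. Suppose that on each of them an algorithm halts almost surely and, with probability at least $1-\delta$, returns an $\varepsilon$-Pareto stationary point in $\mathcal D$. Then on some instance its expected number of calls is at least*
$$\frac{M\sigma^2}{8\varepsilon^2}\log\frac1{4\delta}.$$

**Proof.** See Appendix A.3.

**Optimality.** Arjevani et al. (2023) prove the following for one $L$-smooth objective with gap at most $\Delta$, in sufficiently high dimension. If $\varepsilon\le c\sqrt{L\Delta}$ for an absolute constant $c$, any randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ under Assumption 2 needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ calls. This bound transfers to (1) by taking identical objectives.

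Now require both their in-expectation guarantee and the guarantee of Theorem 2, with $N=1$, all gaps at most $\Delta$, and $\sigma^2\ge L\Delta$. The two lower bounds give
$$\Omega\Big(\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{M\sigma^2}{\varepsilon^2}\Big).$$
Here we may take $\zeta=0$ and $G^2=2L\Delta$. With $\delta$ polynomially small, as in the proof of Corollary 1, Corollary 2 matches the first term up to a constant and the second up to logarithms.

## 6 VARIANCE-REDUCED FEDERATED MOO

**Assumption 4 (Mean-Square Smoothness).** One sample can be evaluated at two points $x,x'$, and then $\mathbb E\|\widetilde\nabla f_{i,k}(x)-\widetilde\nabla f_{i,k}(x')\|^2\le L^2\|x-x'\|^2$.

This is implied by the per-sample smoothness assumed by Zhao et al. (2026). Their method tracks all $M$ gradients. Our variant, FedDMOO-VR, tracks only the vector $\nabla F(x)w$ as both $x$ and $w$ move.

In (3), set $v=\alpha$ and $\Lambda=C\log(2M(1+(L\Delta+V^2)/\varepsilon^2)/\delta)$ for a large absolute constant $C$. Define
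$$\kappa=\frac1{n\tau}+\chi,\quad c_0=2G+\frac{4\kappa V^2}\alpha,\quad c_1=\frac\alpha{8\Lambda},\quad P=\Big\lceil\frac{8c_0\Lambda}\alpha\Big\rceil,\quad\bar\rho=\min\Big\{\frac{c_1}2,\frac\alpha{\sqrt{32\kappa\Lambda P}}\Big\}.$$
Let $(x,w)$ and $(x',w')$ be the model and weights of rounds $t$ and $t-1$. Put $\omega=\|w-w'\|_1$, $\rho_t=L\|x-x'\|+V\omega$, and $q_t=\lceil\rho_t/\bar\rho\rceil$. The server computes $g_t$ in one of two ways.

- **Refresh.** Run $P$ exchanges in which each client averages $\tau$ independent copies of $\widetilde\nabla f_{i,k}(x)$ with $k\sim w$. Clip each result at $c_0$, and let $g_t$ be their mean.
- **Update.** Run $q_t$ exchanges in which each client averages $\tau$ independent copies of
$$\frac1{q_t}\Big(\widetilde\nabla f_{i,k}(x)-\widetilde\nabla f_{i,k}(x')+\omega\,\mathrm{sign}(w_l-w'_l)\,\widetilde\nabla f_{i,l}(x')\Big). \tag{6}$$
Here $k\sim w$ and $l\sim|w-w'|/\omega$. The first two gradients share a sample, and the last term is omitted if $\omega=0$. Clip each result at $c_1$, and add their sum to $g_{t-1}$ to obtain $g_t$.

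The server refreshes in the first round of a stage. It also refreshes whenever the sum of the $q$'s since the last refresh, including $q_t$, exceeds $P$. Otherwise it updates. In place of $\texttt{Select}$, it returns the pair $(x_b,\bar w_b)$ of the last stage with the smallest $\|\bar g_b\|$. The rest of Algorithm 1 is unchanged.

**Theorem 3 (Convergence of FedDMOO-VR).** *Under Assumptions 1–4, with probability at least $1-\delta$, FedDMOO-VR satisfies $\|\nabla F(\hat x)\hat w\|\le\varepsilon$ and (5), and uses*
$$\widetilde O\Big(\frac{\kappa V(L\Delta+VS)}{\varepsilon^3}+\frac{L\Delta+VS+S^2}{\varepsilon^2}\Big)$$
*exchanges, each with $O(d+M)$ communication per client. For $n=\min\{M,N\}$ and $\tau=\lceil M/n\rceil$, the number of calls is*
$$\widetilde O\Big((L\Delta+V^2)\Big(\frac V{\varepsilon^3}+\frac M{\varepsilon^2}\Big)\Big).$$

**Proof.** See Appendix A.3.

Compared with Zhao et al. (2026), this removes the factor $M$ from both the upload size and the leading gradient count, and it permits partial participation. For fixed $M$, it matches their $T^{-2/3}$ rate only up to logarithms.

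## 7 CONCLUDING REMARKS

A Pareto stationary point that harms no objective can be found at essentially the cost of optimizing one objective, plus $\widetilde O(M\varepsilon^{-2})$ gradients. An additional cost of this order is necessary. The results are theoretical: the constants are not optimized, the parameters depend on problem constants, and we report no experiments. In our analysis, local steps help only by averaging noise. It remains open whether the logarithms in the $M\varepsilon^{-2}$ term and in Theorem 3 can be removed.

## A PROOFS OF THE THEOREMS

### A.1 Definitions

We write $\mathbb E_t$ for expectation given everything that precedes the random draw under consideration at step $t$. All concentration bounds come from Ville's inequality for nonnegative supermartingales, in this form: for adapted $Y_t$,
$$\mathbb E_te^{Y_t}\le1\ \text{ for all }t\quad\Longrightarrow\quad\Pr\Big(\exists m:\sum_{t\le m}Y_t>\Lambda\Big)\le e^{-\Lambda}. \tag{7}$$

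Our moment bounds hold only while the broadcast model lies in $\mathcal D$. Whether it does is determined before the round's samples are drawn. We therefore set $Y_t=0$ from the first round in which the model lies outside $\mathcal D$. The conclusions of Lemmas 3 and 4 then hold for all $m$ before that round. The main proof shows that, on these events, no such round occurs.

By (2), $\nu\le S/3$ and $\alpha\le G\le S/3$, so $\alpha\le v\le S$. Hence (3) gives
$$\theta_jv^2\le\alpha,\qquad\beta_jS^2\le\frac\alpha4,\qquad\frac\Lambda{\beta_j}=\alpha K_j,\qquad2\lambda\beta_j\le\frac{4G\alpha+2v^2}{4S^2}\le1. \tag{8}$$
Also, $\Lambda\ge\max\{1,\log M\}$.

### A.2 Intermediate Lemmas

The proofs are in Appendix A.4.

**Lemma 1 (Client Estimates).** *Let $x\in\mathcal D$, $w\in\mathcal W$, $\|u\|\le1$ and $h=\nabla F(x)w$. Then $X=\texttt{LocalTrain}(x,w)$ and $p=\texttt{Probe}(x,u)$ satisfy*
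$$\|\mathbb EX-h\|\le\alpha,\quad\mathbb E\|X-h\|^2\le v^2,\quad\mathbb Ep_k=\langle\nabla F_k(x),u\rangle,\quad\mathbb Ep_k^2\le S^2.$$

**Lemma 2 (Clipping).** *If $\|h\|\le c/2$ and $\mathbb E\|X-h\|^2\le s^2$, then $Y=\mathrm{clip}_c(X)$ satisfies*
$$\|\mathbb EY-\mathbb EX\|\le\frac{s^2}{2c},\qquad\mathbb E\|Y-\mathbb EY\|^2\le s^2,\qquad\|Y-\mathbb EY\|\le2c.$$

**Lemma 3 (Directions).** *Let $\theta,\beta>0$. Let $(\xi_t)$ be martingale differences with $\|\xi_t\|\le1/\beta$ and $\mathbb E_t\|\xi_t\|^2\le s^2$.*

*(a) For any vectors $g_t$, the recursion $u_0=0$, $u_t=\mathrm{clip}_1(u_{t-1}+\theta g_t)$ satisfies*
$$\sum_{t\le m}\langle g_t,u_t\rangle\ge\Big\|\sum_{t\le m}g_t\Big\|-\frac1{2\theta}.$$

*(b) Let $u_t=\mathrm{clip}_1(a_t+\theta\xi_t)$ with $a_t$ predictable. With probability at least $1-e^{-\Lambda}$, for all $m$,*
$$\sum_{t\le m}\langle\xi_t,u_t\rangle\le(\theta+\beta)s^2m+\Lambda/\beta.$$

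*(c) With probability at least $1-e^{-\Lambda}$, for all $m$, $\ \|\sum_{t\le m}\xi_t\|\le2\beta s^2m+2\Lambda/\beta$.*

**Lemma 4 (Weights).** *Let $w_1$ be uniform and $w_{t+1,k}\propto w_{t,k}\exp(-\mathrm{clip}_1(\beta p_{t,k}))$. Suppose that $\mathbb E_tp_t=\ell_t$ and $\mathbb E_tp_{t,k}^2\le S^2$.*

*(a) With probability at least $1-(M+1)e^{-\Lambda}$, for all $m$ and $k$,*
$$\sum_{t\le m}\big(\langle w_t,\ell_t\rangle-\ell_{t,k}\big)\le2\beta S^2m+3\Lambda/\beta.$$

*(b) With probability at least $1-e^{-\Lambda}$, for all $m$, $\ \sum_{t\le m}\|w_{t+1}-w_t\|_1\le8\beta Sm+4\Lambda$.*

### A.3 Proofs of Main Statements

#### Proof of Theorem 1

**Step 1: Events for one stage.** Condition on the history before stage $j$, and drop the index $j$ from $H,K,\theta,\beta$. For a round $t$ in block $b$, let
$$h_t=\nabla F(x_b)w_t,\qquad\ell_t=\nabla F(x_b)^\top u_t,\qquad\mu_t=\mathbb E_tg_t,\qquad\xi_t=g_t-\mu_t.$$
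Then $\langle w_t,\ell_t\rangle=\langle h_t,u_t\rangle$. If $x_b\in\mathcal D$, Lemmas 1 and 2 give
$$\|\mu_t-h_t\|\le\alpha+\frac{v^2}{2\lambda}\le2\alpha,\qquad\mathbb E_t\|\xi_t\|^2\le v^2,\qquad\|\xi_t\|\le2\lambda\le1/\beta. \tag{9}$$

For the analysis, define $u'_t=\mathrm{clip}_1(u'_{t-1}+\theta\xi_t)$, restarted from $0$ in each block. Apply Lemma 3(b) to both $u_t$ and $u'_t$. Also apply Lemma 4(a), which is valid because each probe is drawn after $u_t$ is fixed. By (8), with probability at least $1-(M+3)e^{-\Lambda}$,
$$\sum_{t\le m}\langle\xi_t,u_t\rangle\le3\alpha K,\qquad\sum_{t\le m}\langle\xi_t,u'_t\rangle\le3\alpha K,\qquad\sum_{t\le m}\big(\langle h_t,u_t\rangle-\ell_{t,k}\big)\le4\alpha K. \tag{10}$$
These bounds hold for all $k$ and all $m\le K$ such that the first $m$ rounds use models in $\mathcal D$. From now on, assume (10) in every stage that is run.

**Step 2: Descent for every objective.** Suppose that $x_1,\dots,x_b\in\mathcal D$, and let $m=bH$. Using (10), (9), and Lemma 3(a) in each block,
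$$\sum_{t\le m}\ell_{t,k}\ \ge\ \sum_{t\le m}\langle h_t,u_t\rangle-4\alpha K\ \ge\ \sum_{t\le m}\langle g_t,u_t\rangle-9\alpha K\ \ge\ H\sum_{a\le b}\|\bar g_a\|-\frac{19}2\alpha K.$$
The last step uses $b/(2\theta)\le\alpha K/2$. Let $x_{b+1}$ denote the model after block $b$, also when $b=2^j$. Each model update has length at most $\alpha/L$, so smoothness gives, for every $k$,
$$F_k(x_{b+1})-F_k(x_1)\le-\frac\alpha{LH}\sum_{t\le m}\ell_{t,k}+\frac{b\alpha^2}{2L}\le-\frac\alpha L\sum_{a\le b}\|\bar g_a\|+10\cdot2^j\frac{\alpha^2}L. \tag{11}$$

**Step 3: All broadcast models lie in $\mathcal D$.** We show by induction on $j$ that the first model of stage $j$ satisfies
$$F_k(x_1)\le F_k(x^0)-30(2^j-1)\alpha^2/L\qquad\text{for all }k. \tag{12}$$
In stage $0$, the only model broadcast is $x^0$, which satisfies (12) and (5).

Let $j\ge1$ and assume (12). By (11) and induction on $b$, every model of the stage satisfies
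$$F_k(x_b)\le F_k(x^0)-(20\cdot2^j-30)\frac{\alpha^2}L\le F_k(x^0)-5\cdot2^j\frac{\alpha^2}L,$$
and so lies in $\mathcal D$. Fewer than $2^{j+1}$ updates precede $x_b$, so $\|x_b-x^0\|\le2^{j+1}\alpha/L$. Since $5\alpha/2=\varepsilon/50$, this proves (5).

For any $j\ge0$, if $2^{-j}\sum_b\|\bar g_b\|>40\alpha$, then (11) shows that the stage decreases every objective by at least $30\cdot2^j\alpha^2/L$. This gives (12) for $j+1$ and completes the induction. For $j=J$, such a decrease would exceed $\Delta$, contradicting Assumption 3. Hence the last stage that is run satisfies $2^{-j}\sum_b\|\bar g_b\|\le40\alpha$.

**Step 4: Stationarity.** Consider the last stage, and let $\bar\xi_b$ be the block average of $\xi_t$. Lemma 3(a) applied to $u'_t$, together with (10), gives
$$H\sum_b\|\bar\xi_b\|\le3\alpha K+\alpha K/2.$$
The block average of $h_t$ is exactly $\nabla F(x_b)\bar w_b$. By (9),
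$$2^{-j}\sum_b\|\nabla F(x_b)\bar w_b\|\le40\alpha+2\alpha+\tfrac72\alpha\le46\alpha.$$
So at least half of the blocks have $\|\nabla F(x_b)\bar w_b\|\le92\alpha$. The probability that $\texttt{Select}$ draws none of them is at most $2^{-2\Lambda}\le e^{-\Lambda}$.

For each drawn block, apply (9) and Lemma 3(c) with $\beta=\beta_0$ and $m=H_0=K_0$. Except with probability $e^{-\Lambda}$, the computed average is within $2\alpha+\frac52\alpha\le5\alpha$ of $\nabla F(x_b)\bar w_b$. The selected pair therefore satisfies $\|\nabla F(\hat x)\hat w\|\le102\alpha\le\varepsilon$.

Since $2\Lambda+2\le4e^{\Lambda/2}$, the total failure probability is at most
$$\big((J+1)(M+3)+2\Lambda+2\big)e^{-\Lambda}\le(J+1)(M+7)e^{-\Lambda/2}=\delta.$$

**Step 5: Number of rounds.** Since $v\ge\alpha$, we have $K_j\le(2^{j+1}v^2+4S^2\Lambda)/\alpha^2$. The number of rounds is always at most
$$\sum_{j\le J}K_j+\lceil2\Lambda\rceil H_0=O\Big(\frac{2^Jv^2+S^2\Lambda(J+\Lambda)}{\alpha^2}\Big).$$
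Finally, $2^J\le1+2L\Delta/\alpha^2$, $v^2\le\min\{8\nu^2+2\alpha^2,S^2\}$, and $J+\Lambda=O(\iota)$. This gives (4). ∎

#### Proofs of Corollaries 1 and 2

For Corollary 1, take $\delta=T^{-2}$ and
$$\varepsilon^2=C\Big(\nu\sqrt{\frac{L\Delta}T}+\frac{L\Delta+S^2\log^2(MT)}T\Big)$$
with $C$ a large absolute constant. If $\varepsilon>G$, return $x^0$ with any weights. Otherwise $L\Delta/\varepsilon^2\le T$ and $G^2/\varepsilon^2\le T$. Thus $\iota=O(\log(MT))$, and (4) is at most $T$.

On every outcome, $\|\hat x-x^0\|\le2^{J+1}\alpha/L$. By smoothness,
$$\|\nabla F(\hat x)\hat w\|\le G+2\alpha+4L\Delta/\alpha=O(T\varepsilon).$$
The failure event therefore contributes $O(\varepsilon^2)$ to the expected square, which proves Corollary 1.

For Corollary 2, multiply (4) by $2n\tau$. If $n=\tau=1$, use $\nu^2\le2V^2$, $S^2\le18MV^2$ and $\varepsilon\le V$. If $n=N$ and $\tau=2M$, use $\nu^2=\sigma^2/(2MN)$ and $S^2=9(G^2+V^2/(2N))$. ∎

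#### Proof of Theorem 2

We use the change-of-measure argument familiar from best-arm identification (Kaufmann et al., 2016). Let $x^0=0$ and $\phi_\pm(x)=Lx^2/2\pm2\varepsilon x$. Both functions are $L$-smooth and have gap $2\varepsilon^2/L\le\Delta$. Each call adds independent $\mathcal N(0,\sigma^2)$ noise to the derivative.

In instance $0$, all objectives equal $\phi_-$. In instance $k\in[M]$, objective $k$ is $\phi_+$ and the others are $\phi_-$. Let $\mathbb P_k$ be the law of the algorithm's transcript in instance $k$.

In instance $0$, the point $0$ is not $\varepsilon$-Pareto stationary, so $\mathbb P_0(\hat x=0)\le\delta$. In instance $k\ge1$, every $x>0$ increases $\phi_+$ and every $x<0$ increases $\phi_-$. Hence $\mathcal D=\{0\}$ and $\mathbb P_k(\hat x\ne0)\le\delta$.

The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $A$. It gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge\log\frac1{4\delta}$.

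Let $T_k$ be the number of calls to objective $k$. We may assume that $\mathbb E_0\sum_kT_k<\infty$, where $\mathbb E_0$ is expectation under $\mathbb P_0$. Only calls to objective $k$ distinguish instances $0$ and $k$, and their means differ by $4\varepsilon$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac{8\varepsilon^2}{\sigma^2}\,\mathbb E_0T_k.$$
Summing over $k$ proves the claim. ∎

The same bound holds under Assumption 4, because evaluating one of these samples at a second point reveals nothing more.

#### Proof of Theorem 3

**Tracking error.** Consider a sequence of exchanges whose conditional means have norm at most $c/2$ and whose conditional variances are at most $s^2$. Clip each result at $c$, and apply Lemma 2 and Lemma 3(c) with $\beta=1/(2c)$. With probability at least $1-e^{-\Lambda}$, for all $m$, the sum of the first $m$ clipped results differs from the sum of the unclipped conditional means by at most
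$$2ms^2/c+4c\Lambda. \tag{13}$$

Suppose that the models so far lie in $\mathcal D$. A refresh exchange has mean $h_t$, with $\|h_t\|\le G\le c_0/2$. By identity (14) below, its variance is at most $\kappa V^2$. By (13), a refresh has error at most
$$2\kappa V^2/c_0+4c_0\Lambda/P\le\alpha.$$

Averaged over clients, (6) has mean
$$\frac{(\nabla F(x)-\nabla F(x'))w+\nabla F(x')(w-w')}{q_t}=\frac{h_t-h_{t-1}}{q_t}.$$
By Assumption 4 and Minkowski's inequality, its second moment averaged over clients is at most $(\rho_t/q_t)^2\le\bar\rho^2$. An update exchange thus has mean of norm at most $\bar\rho\le c_1/2$ and, by (14), variance at most $\kappa\bar\rho^2$. At most $P$ such exchanges occur between refreshes. By (13), their accumulated error is always at most
$$2P\kappa\bar\rho^2/c_1+4c_1\Lambda\le\alpha.$$
Therefore $\|g_t-h_t\|\le2\alpha$ in every round before the model leaves $\mathcal D$.

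We used two events per refresh, and there are at most $\sum_jK_j$ refreshes. We also assume both parts of Lemma 4 in every stage. The failure probability is at most
$$\Big(2\sum_jK_j+(J+1)(M+2)\Big)e^{-\Lambda}.$$
Since $S^2\le18MV^2$, the prefactor is bounded by a fixed polynomial in $M$, $\Lambda$ and $(L\Delta+V^2)/\varepsilon^2$. The probability is thus at most $\delta$ for large $C$.

**Correctness.** Steps 2 and 3 of the proof of Theorem 1 are pathwise. They use only the bound $\|\mu_t-h_t\|\le2\alpha$ and (10), which now hold with $\mu_t=g_t$ and $\xi_t=0$. They give (5) and show that the last stage has a block with $\|\bar g_b\|\le40\alpha$. The returned pair therefore satisfies $\|\nabla F(\hat x)\hat w\|\le42\alpha\le\varepsilon$.

**Cost.** Every refresh after the first in a stage costs less than the sum of the $q_t$ that triggered it, and these sums cover disjoint sets of rounds. Including probes, stage $j$ uses at most
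$$K_j+P+2\sum_tq_t\le3K_j+P+\frac2{\bar\rho}\sum_t\rho_t$$
exchanges. Lemma 4(b), (8) and the parameter definitions give
$$\sum_t\rho_t\le2^j\alpha+\frac{12VS\Lambda}\alpha,\qquad P=O\Big(\frac{\Lambda G}\alpha+\frac{\Lambda\kappa V^2}{\alpha^2}\Big),\qquad\frac1{\bar\rho}=O\Big(\frac\Lambda\alpha\Big(1+\frac{\kappa V}\alpha\Big)\Big).$$
Sum over $j\le J$, using $K_j\le2^{j+1}+4S^2\Lambda/\alpha^2$ and $\alpha\le G\le\min\{S,V\}$. This gives the stated number of exchanges.

For the stated $n$ and $\tau$, we have $M\le n\tau\le2M$, and either $\tau=1$ or $n=N$. Hence $\kappa\le2/M$ and $S^2\le18V^2$. Each exchange makes at most $3n\tau\le6M$ calls, which gives the bound on calls. ∎

### A.4 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** Let $Y_1,\dots,Y_N$ be independent vectors with means $m_i$, and let $\bar m=\frac1N\sum_im_i$. For an independent uniform set $\mathcal B$ of $n$ clients, the variance formula for sampling without replacement gives
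$$\mathbb E\Big\|\frac1n\sum_{i\in\mathcal B}Y_i-\bar m\Big\|^2=\frac\chi N\sum_i\|m_i-\bar m\|^2+\frac1{nN}\sum_i\mathbb E\|Y_i-m_i\|^2. \tag{14}$$

For $\texttt{LocalTrain}$, imagine that all clients run, and let $e_r$ be the gradient noise in local step $r$. Client $i$ replies with $Y_i+D_i$, where
$$Y_i=\frac1\tau\sum_r\gamma_r\big(\nabla f_{i,k_r}(x)+e_r\big),\qquad D_i=\frac1\tau\sum_r\gamma_r\big(\nabla f_{i,k_r}(z_{r-1})-\nabla f_{i,k_r}(x)\big).$$
Under both schedules, the $\gamma_r\in[0,2]$ are deterministic and sum to $\tau$, and $\mathbb EY_i=\sum_kw_k\nabla f_{i,k}(x)$.

Given the schedule, the $e_r$ are martingale differences, so they contribute variance at most $2\sigma^2/\tau$. The schedule is random only if $\tau<2M$. It then contributes at most $(G^2+\zeta^2)/\tau$ on average over clients. By convexity, the first term of (14) is at most $\chi\zeta^2$. So the sampled average of the $Y_i$ has mean $h$ and variance at most $2\nu^2$.

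For the drift, write $\|Z\|_*^2=\frac1N\sum_i\mathbb E\|Z_i\|^2$ for any client-indexed vector $Z$. Let $R=\max_r\|z_r-x\|_*$, which is finite by induction on $r$. Since $\|\nabla f_{i,k_r}(x)+e_r\|_*\le V$, smoothness gives $R\le\eta\tau(V+LR)$. As $\eta\tau L\le1/2$, we obtain
$$\|D\|_*\le LR\le2L\eta\tau V\le\alpha.$$
By Jensen's inequality, the sampled average of the $D_i$ has root mean square at most $\alpha$. Hence $X$ has bias at most $\alpha$ and root mean square error at most $\sqrt2\nu+\alpha\le v$.

For $\texttt{Probe}$, entry $k$ of client $i$'s reply has mean $\langle\nabla f_{i,k}(x),u\rangle$ and variance at most $\frac M\tau(\|\nabla f_{i,k}(x)\|^2+\sigma^2)$. By (14),
$$\mathbb Ep_k^2\le G^2+\chi\zeta^2+\frac{MV^2}{n\tau}\le S^2.\qquad∎$$

**Proof of Lemma 2.** We have
$$\|Y-X\|=(\|X\|-c)_+\le(\|X-h\|-c/2)_+\le\frac{\|X-h\|^2}{2c},$$
which gives the first claim. The projection is nonexpansive and fixes $h$, so $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\|Y-h\|^2\le s^2$. The last claim follows from $\|Y\|\le c$. ∎

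**Proof of Lemma 3.** (a) For $\|u\|\le1$, the optimality condition of the projection gives
$$\theta\langle g_t,u-u_t\rangle\le\langle u_t-u_{t-1},u-u_t\rangle\le\tfrac12\big(\|u-u_{t-1}\|^2-\|u-u_t\|^2\big).$$
Sum over $t$ and maximize over $u$.

(b) Let $Z_t=\langle\xi_t,u_t\rangle$, so that $|Z_t|\le\|\xi_t\|$. By nonexpansiveness,
$$\mathbb E_tZ_t=\mathbb E_t\langle\xi_t,u_t-\mathrm{clip}_1(a_t)\rangle\le\theta s^2.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_te^{\beta Z_t}\le e^{\beta(\theta+\beta)s^2}$. Now apply (7).

(c) Apply (a) with $g_t=\xi_t$ and $\theta=\beta$, then apply (b) and use $\Lambda\ge1$. ∎

**Proof of Lemma 4.** Let $y_{t,k}=\mathrm{clip}_1(\beta p_{t,k})$ and $Z_t=\sum_kw_{t,k}e^{-y_{t,k}}$.

(a) The inequality $e^{\mathrm{clip}_1(z)}\le1+z+z^2$ holds for all real $z$. It is standard for $|z|\le1$, and the right side exceeds $3$ for $z>1$ and exceeds $1$ for $z<-1$. Applying it to $z=\pm\beta p_{t,k}$ gives
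$$\mathbb E_te^{y_{t,k}}\le e^{\beta\ell_{t,k}+\beta^2S^2},\qquad\mathbb E_tZ_t\le e^{-\beta\langle w_t,\ell_t\rangle+\beta^2S^2}.$$
By $M+1$ applications of (7), for all $m$ and $k$,
$$\sum_{t\le m}(y_{t,k}+\log Z_t)\le-\beta\sum_{t\le m}\big(\langle w_t,\ell_t\rangle-\ell_{t,k}\big)+2\beta^2S^2m+2\Lambda.$$
The left side equals $\log(w_{1,k}/w_{m+1,k})$, which is at least $-\log M\ge-\Lambda$. Rearranging proves (a).

(b) Let $Q_t=\sum_kw_{t,k}|y_{t,k}|\in[0,1]$. Since $|e^{-y}-1|\le2|y|$ for $|y|\le1$,
$$\|w_{t+1}-w_t\|_1\le|1-Z_t|+\sum_kw_{t,k}|e^{-y_{t,k}}-1|\le4Q_t.$$
Moreover $\mathbb E_tQ_t\le\beta S$, so $\mathbb E_te^{Q_t}\le1+2\beta S\le e^{2\beta S}$. By (7), $\sum_{t\le m}Q_t\le2\beta Sm+\Lambda$ for all $m$, with probability at least $1-e^{-\Lambda}$. ∎
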